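\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bdiag}{\operatorname{bdiag}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Sd}{\Sigma_{\mathrm{d}}}
\newcommand{\mud}{\mu_{\mathrm{d}}}
\newcommand{\JS}{J_{\mathrm{SDP}}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\title{A Duality-Free Analysis of the Exact SDP for Covariance Steering with Wasserstein Terminal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the results of Balci and Bakolas on steering a discrete-time linear Gaussian system with a Wasserstein terminal cost, where the control weights and the initial and desired covariances are positive definite. The results say that randomized affine state feedback is at least as good as affine history feedback, that optimizing it is exactly a semi-definite program (SDP), and that the optimal policy is deterministic if the state matrices are non-singular. The last statement was proved by semi-definite duality. We obtain it from one observation: moving a fraction $t$ of the injected noise into the initial state saves control effort of order $t$, but changes the initial covariance only by order $t^2$. The proof uses no dual problem, multipliers or optimality conditions, and it does not need the original assumption that the later state covariances are non-singular.
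\end{abstract}

\section{Introduction}\label{s:intro}
This paper concerns the Covariance Steering (CS) problem in which a linear Gaussian system is controlled over a finite horizon so as to minimize the expected control effort plus the squared Wasserstein distance from the terminal distribution to a Gaussian target. For positive definite control weights and positive definite initial and desired covariances, Balci and Bakolas \cite{BB22} proved a result in three parts:
\begin{enumerate}
\item randomized affine state feedback performs at least as well as affine feedback of the state history;
\item its optimization is equivalent to an SDP;
\item if the state matrices $A_k$ are non-singular, the optimal policy uses no randomization.
\end{enumerate}
The first two parts amount to a change of variables. The difficulty is in the third, because injected noise can bring the terminal covariance closer to the target.

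\noindent\textit{Literature Review:}
The Wasserstein terminal cost was studied in continuous time in \cite{HW16}, and in discrete time through a difference of convex functions program in \cite{BB20}. The use of the joint covariance of state and input as an SDP variable, and its realization by feedback plus independent noise, appear earlier in the work of Gattami \cite{Gat10,Gat14}.

In \cite{BB22}, part 3) is proved by extracting a one-step SDP, forming its dual and applying complementary slackness. The shortest argument that we know for results of this kind is due to Liu, Rapakoulias and Tsiotras \cite{LRT25,RT23}, who treat hard terminal constraints. They derive from the Karush--Kuhn--Tucker conditions that the multiplier of the relaxed constraint is non-singular, so that its slack vanishes. The same method is used in \cite{KO25}. The final algebra in these proofs is brief, but it requires optimal multipliers, and hence a strong duality theorem and a constraint qualification. It also uses the inverses of the state covariances. Positive definite covariances are likewise assumed in the recent result of \cite{NGK26} for Kullback--Leibler penalties.

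Primal arguments are known in other settings. If the cost and the constraints are monotone in the covariances, the noise can just be deleted; see \cite{Gat14} and Kumagai and Oguri \cite{KO26}. The Wasserstein cost is not monotone, and deletion can increase the total cost (Section~\ref{s:examples}). A feasible descent argument for a regularized problem, under a condition on the regularization and with positive definite state covariances, is given in \cite{Pil26}.

\noindent\textit{Main Contributions:}
The contribution is the proof of part 3), which is Theorem~\ref{th:det} below. It compares the optimum with one explicit convex combination of two points, and this comparison replaces the entire duality argument. We have not found it in the literature. We also prove parts 1) and 2), by a condensed form of the moment arguments of \cite{BB22,Gat14} for which we claim no novelty. None of the proofs needs \cite[Assumption~1]{BB22}, which requires non-singular state covariances at all times. Beyond elementary facts, the only result used without proof is the formula for the Wasserstein distance between Gaussians, which is also the starting point of \cite{BB22}.

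\noindent\textit{Structure of the Paper:}
Section~\ref{s:problem} states the problem. Section~\ref{s:policy} proves part 1), and Section~\ref{s:sdp} proves parts 2) and 3). Section~\ref{s:examples} gives two scalar examples and Section~\ref{s:conclusion} concludes. Theorems~\ref{th:history}--\ref{th:det} are numbered as their counterparts in \cite{BB22}.

\section{Problem Formulation}\label{s:problem}
\subsection{Notation}
For symmetric matrices, $X\succeq Y$ ($X\succ Y$) says that $X-Y$ is positive semi-definite (definite). We write $X^{1/2}$ for the positive semi-definite square root, $X^\dagger$ for the Moore--Penrose inverse, and $\bdiag(X,Y)$ for a block diagonal matrix. Identity and zero matrices are $\I$ and $\zero$. Unless stated otherwise, $k$ ranges over $0,\dots,N-1$.

\subsection{Wasserstein Distance}
The squared distance $W_2^2(\rho_a,\rho_b)$ is the infimum of $\mathbb{E}\lVert x_a-x_b\rVert_2^2$ over all couplings of $x_a\sim\rho_a$ and $x_b\sim\rho_b$. For Gaussian distributions with means $\mu_a,\mu_b$ and covariances $\Sigma_a,\Sigma_b\succeq\zero$, one has \cite{GS84}
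\begin{align}\label{eq:W2}
W_2^2(\rho_a,\rho_b)={}&\lVert\mu_a-\mu_b\rVert_2^2+\tr(\Sigma_a+\Sigma_b)\nonumber\\
&-2\tr\big((\Sigma_b^{1/2}\Sigma_a\Sigma_b^{1/2})^{1/2}\big).
\end{align}

\subsection{Problem Formulation}
The state $x_k\in\mathbb{R}^n$ and the input $u_k\in\mathbb{R}^m$ obey
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+w_k,
\end{equation}
where $x_0\sim\mathcal{N}(\mu_0,\Sigma_0)$ and the $w_k\sim\mathcal{N}(\zero,W_k)$ are mutually independent. Put $\mu_k=\mathbb{E}[x_k]$. The class $\Pi_1$ of state history feedback policies and the class $\Pi_2$ of randomized state feedback policies are given by
\begin{align}
\Pi_1:\quad u_k&=v_k+\textstyle\sum_{\tau=0}^kK_{k,\tau}(x_\tau-\mu_\tau),\\
\Pi_2:\quad u_k&=v_k+K_k(x_k-\mu_k)+n_k.\label{eq:pi2}
\end{align}
Here the $n_k\sim\mathcal{N}(\zero,Q_k)$, with $Q_k\succeq\zero$, are independent of each other, of $x_0$ and of the disturbances. A policy in $\Pi_2$ is \emph{deterministic} if all $Q_k$ vanish.

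\begin{problem}\label{prob}
Given $\mu_0,\mud\in\mathbb{R}^n$, $\Sigma_0,\Sd\succ\zero$, $W_k\succeq\zero$, $R_k\succ\zero$ and $\lambda>0$, minimize over a class of policies
\begin{equation*}
J(\pi)=\mathbb{E}\Big[\sum_{k=0}^{N-1}u_k\T R_ku_k\Big]+\lambda W_2^2\big(\rho_N,\mathcal{N}(\mud,\Sd)\big),
\end{equation*}
where $\rho_N$ is the distribution of $x_N$ under $\pi$.
\end{problem}

The nonlinear program in \cite[Section~V]{BB22} is Problem~\ref{prob} over $\Pi_2$, written in the variables $v_k,K_k,Q_k,\mu_k,\Sigma_k$.

\section{Randomized State Feedback Policy}\label{s:policy}
For a policy in either class, let $\Sigma_k$ be the covariance of $x_k$ ($0\le k\le N$), and let
\begin{equation}\label{eq:Z}
Z_k=\begin{bmatrix}\Sigma_k&P_k\T\\ P_k&M_k\end{bmatrix}
\end{equation}
be the joint covariance of $(x_k,u_k)$. Put $C_k=[\,A_k\ \ B_k\,]$. Since $\mathbb{E}[u_k]=v_k$ and $w_k$ is independent of $(x_k,u_k)$,
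\begin{subequations}\label{eq:mom}
\begin{align}
\mu_{k+1}&=A_k\mu_k+B_kv_k,\\
\Sigma_{k+1}&=C_kZ_kC_k\T+W_k,\qquad Z_k\succeq\zero.\label{eq:cov}
\end{align}
\end{subequations}
We call any solution of \eqref{eq:Z}--\eqref{eq:mom} with the prescribed $\mu_0,\Sigma_0$ a \emph{moment sequence}. Define $G=\Sd^{1/2}\Sigma_N\Sd^{1/2}$ and, for a symmetric $n\times n$ matrix $L$,
\begin{align}\label{eq:JS}
\JS={}&\sum_{k=0}^{N-1}\big(v_k\T R_kv_k+\tr(R_kM_k)\big)\nonumber\\
&+\lambda\big(\lVert\mu_N-\mud\rVert_2^2+\tr(\Sigma_N+\Sd-2L)\big).
\end{align}
In both classes $x_N$ is Gaussian, so \eqref{eq:W2} gives
\begin{equation}\label{eq:cost}
J(\pi)=\JS\quad\text{at the moments of $\pi$ and }L=G^{1/2}.
\end{equation}

The next lemma is standard; compare \cite{Gat14}, and \cite[Lemma~1]{KO26} for the use of the pseudoinverse.

\begin{lemma}\label{lem:real}
Every moment sequence is generated by the policy in $\Pi_2$ with parameters $v_k$ and
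\begin{equation}\label{eq:KQ}
K_k=P_k\Sigma_k^\dagger,\qquad Q_k=M_k-P_k\Sigma_k^\dagger P_k\T.
\end{equation}
Any policy in $\Pi_2$ that generates it has the same $v_k$, $Q_k$ and $K_k\Sigma_k$.
\end{lemma}
\begin{proof}
Since $Z_k\succeq\zero$, we have $\ker\Sigma_k\subseteq\ker P_k$, so \eqref{eq:KQ} gives $K_k\Sigma_k=P_k$. Hence
\begin{equation}\label{eq:split}
Z_k=\begin{bmatrix}\I\\K_k\end{bmatrix}\Sigma_k\begin{bmatrix}\I\\K_k\end{bmatrix}\T
+\begin{bmatrix}\zero\\ \I\end{bmatrix}Q_k\begin{bmatrix}\zero\\ \I\end{bmatrix}\T,
\end{equation}
and $Q_k=[\,-K_k\ \ \I\,]Z_k[\,-K_k\ \ \I\,]\T\succeq\zero$. The right side of \eqref{eq:split} is the joint covariance that \eqref{eq:pi2} produces from a state with covariance $\Sigma_k$. The first claim follows by induction on $k$, using \eqref{eq:mom}. Conversely, every policy in $\Pi_2$ satisfies \eqref{eq:split}, which forces $K_k\Sigma_k=P_k$ and $Q_k=M_k-K_k\Sigma_kK_k\T=M_k-P_k\Sigma_k^\dagger P_k\T$.
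\end{proof}

\begin{theorem}\label{th:history}
For every policy in $\Pi_1$ there is one in $\Pi_2$ with the same cost. In particular, $\inf_{\Pi_2}J\le\inf_{\Pi_1}J$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:real} to the moment sequence of the given policy and use \eqref{eq:cost}.
\end{proof}

\section{SDP Formulation and Deterministic Optimality}\label{s:sdp}
Up to the order of the blocks in $Z_k$, the SDP of \cite{BB22} is
\begin{subequations}\label{eq:sdp}
\begin{align}
\min\quad&\JS\\
\text{s.t.}\quad&\text{\eqref{eq:Z}--\eqref{eq:mom}, with $\mu_0,\Sigma_0$ prescribed},\nonumber\\
&\begin{bmatrix}\Sigma_N&\Sd^{-1/2}L\\ L\Sd^{-1/2}&\I\end{bmatrix}\succeq\zero,\quad L\succeq\zero.\label{eq:L}
\end{align}
\end{subequations}
Its variables are a moment sequence and the matrix $L$.

\begin{lemma}\label{lem:L}
For fixed $\Sigma_N\succeq\zero$, the unique maximizer of $\tr(L)$ subject to \eqref{eq:L} is $L=G^{1/2}$.
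\end{lemma}
\begin{proof}
By the Schur complement, \eqref{eq:L} says that $L\succeq\zero$ and $L^2\preceq G$, so $G^{1/2}$ is feasible. Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $G$ with eigenvalues $g_i$. For feasible $L$,
\begin{equation*}
e_i\T Le_i\le\lVert Le_i\rVert_2=(e_i\T L^2e_i)^{1/2}\le\sqrt{g_i}.
\end{equation*}
Summing gives $\tr(L)\le\tr(G^{1/2})$, and equality forces $Le_i=\sqrt{g_i}\,e_i$ for every $i$.
\end{proof}

\begin{remark}
The proof of \cite[Lemma~3]{BB22} appeals to monotonicity of $X\mapsto X^2$ on positive semi-definite matrices, which fails for $n\ge2$. Lemma~\ref{lem:L} shows that the SDP is unaffected.
\end{remark}

\begin{theorem}\label{th:exact}
Problem~\ref{prob} over $\Pi_2$ and the SDP \eqref{eq:sdp} have the same optimal value. The minimizers of \eqref{eq:sdp} are exactly the moment sequences of optimal policies, paired with $L=G^{1/2}$. From any minimizer, $v_k$ and \eqref{eq:KQ} give an optimal policy with the same $\mu_k$ and $\Sigma_k$.
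\end{theorem}
\begin{proof}
Minimize first over $L$. By Lemma~\ref{lem:L}, this forces $L=G^{1/2}$. By Lemma~\ref{lem:real}, the remaining variables range exactly over the moments of policies in $\Pi_2$, and by \eqref{eq:cost} the remaining objective is the cost of the policy.
\end{proof}

We turn to the main step. If $A_\ell$ is non-singular, the pairs
\begin{equation*}
(x_\ell,\,u_\ell)\quad\text{and}\quad(x_\ell+tA_\ell^{-1}B_\ell n_\ell,\ u_\ell-tn_\ell)
\end{equation*}
lead to the same $x_{\ell+1}$. When $Q_\ell\ne\zero$, the second is cheaper by order $t$, while its state covariance differs only by order $t^2$. The proof carries this difference back to time $0$ and cancels it there by averaging.

\begin{theorem}\label{th:det}
If every $A_k$ is non-singular, then every optimal policy for Problem~\ref{prob} over $\Pi_2$ has $Q_k=\zero$ for all $k$.
\end{theorem}
\begin{proof}
Let $\mathcal{F}$ be the set defined by the constraints of \eqref{eq:sdp}, but with the initial covariance (the upper left block of $Z_0$) left free. Both $\mathcal{F}$ and $\JS$ are convex. Take an optimal policy $\{v_k,K_k,Q_k\}$, and let $\xi$ be the corresponding minimizer of \eqref{eq:sdp}, with value $J^\star$. Fix $\ell$, put $c=\tr(R_\ell Q_\ell)\ge0$, and define for $k\le\ell$
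\begin{equation*}
Y_k=A_k^{-1}\cdots A_\ell^{-1}B_\ell,\qquad D_k=Y_kQ_\ell Y_k\T.
\end{equation*}

For $0\le t\le1$, form $\xi_t$ from $\xi$ by adding $t^2\bdiag(D_k,\zero)$ to $Z_k$ for each $k<\ell$, and by replacing the last term of $Z_\ell$ in \eqref{eq:split} with
\begin{equation*}
E_tQ_\ell E_t\T,\qquad E_t=\begin{bmatrix}tY_\ell\\(1-t)\I\end{bmatrix}.
\end{equation*}
Then $\xi_0=\xi$, all $Z_k$ remain positive semi-definite, and $\Sigma_k$ increases by $t^2D_k$ for $k\le\ell$. The recursion \eqref{eq:cov} still holds: for $k<\ell$ because $A_kD_kA_k\T=D_{k+1}$, and for $k=\ell$ because $C_\ell E_t=B_\ell$ for every $t$. Thus $\xi_t\in\mathcal{F}$. The only variable in \eqref{eq:JS} that has changed is $M_\ell$, so
\begin{equation}\label{eq:gain}
\JS(\xi_t)=J^\star-(2t-t^2)c\le J^\star-tc.
\end{equation}

Since $\Sigma_0\succ\zero$, we may fix $\varepsilon>0$ with $\Sigma_0-\varepsilon D_0\succeq\zero$. Let $\eta\in\mathcal{F}$ consist of $L=\zero$ and the moments of the uncontrolled system started from $\mathcal{N}(\mu_0,\Sigma_0-\varepsilon D_0)$. The convex combination $(\varepsilon\xi_t+t^2\eta)/(\varepsilon+t^2)$ has initial covariance $\Sigma_0$, so it is feasible for \eqref{eq:sdp}. Optimality of $\xi$, convexity and \eqref{eq:gain} give
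\begin{equation*}
(\varepsilon+t^2)J^\star\le\varepsilon(J^\star-tc)+t^2\JS(\eta).
\end{equation*}
That is, $\varepsilon c\le t\,(\JS(\eta)-J^\star)$ for all $t\in(0,1]$. Letting $t\to0$ yields $c=0$, and $Q_\ell=\zero$ because $R_\ell\succ\zero$.
\end{proof}

This proves all three parts. The statements in \cite{BB22} speak of \emph{the} minimizer, and the following corollary justifies that wording for the SDP when the $A_k$ are non-singular.

\begin{corollary}\label{cor}
The SDP \eqref{eq:sdp} has a minimizer. If every $A_k$ is non-singular, the minimizer is unique.
\end{corollary}
\begin{proof}
The feasible set is closed, and it contains the uncontrolled moments with $L=\zero$. On this set the second line of \eqref{eq:JS} is non-negative, by Lemma~\ref{lem:L} and \eqref{eq:W2}. Hence $v_k$ and $M_k$ are bounded on each sublevel set. By \eqref{eq:mom} and $\tr(Z_k)=\tr(\Sigma_k)+\tr(M_k)$, all moments are then bounded inductively, and so is $L$, as $L^2\preceq G$. Sublevel sets are therefore compact and a minimizer exists.

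Now let the $A_k$ be non-singular and let $\xi',\xi''$ be minimizers. Strict convexity of $\JS$ in the $v_k$ shows that they share $v_k$, and hence the means. Their midpoint is also a minimizer; let $K_k$ be its gains \eqref{eq:KQ} and put $H_k=[\,-K_k\ \ \I\,]$. Theorems~\ref{th:exact} and \ref{th:det} give $H_k(Z_k'+Z_k'')H_k\T=\zero$, so $H_kZ_k'=H_kZ_k''=\zero$ by semi-definiteness. Thus both points satisfy $P_k=K_k\Sigma_k$ and $M_k=K_k\Sigma_kK_k\T$ with the same gains. Both start from $\Sigma_0$, so their covariances agree by \eqref{eq:cov}, and their matrices $L$ agree by Theorem~\ref{th:exact}.
\end{proof}

\begin{remark}
Assumption~1 of \cite{BB22} says that all state covariances are positive definite under every policy in $\Pi_1$. It implies the same for $\Pi_2$, because setting all $Q_k$ to zero gives a policy in $\Pi_1$ and cannot increase any state covariance. Under that assumption, $\Sigma_k^\dagger=\Sigma_k^{-1}$ at every feasible point. By Lemma~\ref{lem:real}, the correspondence in Theorem~\ref{th:exact} is then one-to-one, and \eqref{eq:KQ} becomes the formula of \cite[Theorem~2]{BB22}.
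\end{remark}

\section{Examples}\label{s:examples}
Let $n=m=N=1$, $B_0=R_0=W_0=\Sigma_0=\lambda=1$, $\Sd=16$ and $\mu_0=\mud=0$. We take $v_0=0$, which is optimal.

First let $A_0=1$ and $K_0=0$. Then $J=Q_0+(\sqrt{2+Q_0}-4)^2$, which equals $6$ at $Q_0=2$ and $18-8\sqrt2>6$ at $Q_0=0$. Deleting the noise from a policy can therefore raise its cost, even under the hypotheses of Theorem~\ref{th:det}.

Next let $A_0=0$. With $s=(K_0^2+Q_0+1)^{1/2}$, we have $J=s^2-1+(s-4)^2$, which is least at $s=2$. Every policy with $K_0^2+Q_0=3$ is optimal. So non-singularity cannot be dropped from Theorem~\ref{th:det} or from the uniqueness claim in Corollary~\ref{cor}. For singular $A_k$, \cite[Theorem~2]{BB22} must accordingly be read as a correspondence between minimizers, as in Theorem~\ref{th:exact}.

\section{Conclusion}\label{s:conclusion}
We have proved the three theorems of \cite{BB22} by primal arguments, without assuming that the state covariances after time $0$ are non-singular. When the $A_k$ are non-singular, randomization is never optimal, because it would allow a first-order saving in exchange for a second-order change of the positive definite initial covariance. The proof uses the feasibility of the uncontrolled system, so it does not cover the hard terminal constraints of \cite{LRT25,RT23} as it stands.

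\end{document}
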